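# Perch in deep stall: exact landing and minimal velocity for a tail-steered wing with uncertain aerodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when feedback can bring a winged vehicle exactly onto a perch although its aerodynamic force is known only within bounds. The setting is longitudinal flight, a single pass at a point perch, nonzero contact velocity, exact state measurement, and bounded disturbances with arbitrary time dependence. If the commands cannot change the force instantaneously, an exact landing requires the uncertain force to be parallel to the velocity at contact. For a quasi-steady wing in gusts, however weak, this can happen only in stall.

We then consider a rigid thin wing with uncertain normal force and pitching moment, steered by a bounded and directly commanded tail moment. An exact landing must end with the wing perpendicular to the path and with zero pitch rate, and the tail authority must reach a threshold. The threshold is sharp. Above it, provided the normal force is sure to brake at contact, a saturated static feedback lands exactly from an open set of states near the perch, for every disturbance. The threshold involves one universal function, which we define through convex sets in three dimensions and bound. When the loads scale with the square of the velocity, it gives the minimal velocity of an exact landing. If the chordwise force also has an uncertainty $\eta$, the same feedback has an error of order $\eta^2$, and this order is optimal.

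## I. Introduction

An animal or a machine that lands on a branch must meet a position constraint at one instant, using forces that it cannot predict. Large birds do so in a surprising way. They approach, pitch up rapidly and finish in deep stall [2], the regime in which a wing is hardest to model.

The usual explanations treat stall as the price of braking. KleinHeerenbrink et al. [3] found that the swoop of Harris' hawks minimizes the distance flown after stall, and they interpreted this as a way to preserve control authority. Wüest et al. [4] studied the maneuver by numerical optimal control of a morphing drone. Ruiz and Acosta [1], whose paper is our starting point, minimized the perching velocity over paths made of a segment and an arc. They bounded this velocity below by 1.3 times the stall velocity. They also proposed an adaptive controller and analyzed its asymptotic convergence on an averaged model.

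Two questions remain. A perching flight is short, so asymptotic convergence does not decide whether the perch is hit. Can a hit be guaranteed? If so, what determines the lowest velocity at which it can? An answer should meet four requirements: **R0)** rigid-body dynamics with a bounded tail as the only steering input; **R1)** stall, flapping and gusts treated without averaging and without an identified lift curve; **R2)** zero error at contact for every disturbance; and **R3)** a converse valid for all controllers.

Gliders [5] and ornithopters [6] have perched in experiments, and the loss of controllability near the perch was studied numerically in [7]. The closest guarantees we know are the sum-of-squares funnels of Moore, Cory and Tedrake [8], and their extension to model error and disturbances in [9]. These certify arrival in a goal region of positive size, around trajectories of an identified model. They cover **R0** and part of **R1**, but not **R2** or **R3**.

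Differential games suggest that **R2** is out of reach. A player who acts on the position through fewer integrations can normally force a miss [10], [11], and here the disturbance acts through two integrations while the tail acts through four. We show that deep stall is an exception. The contributions are as follows.

- **C1.** *The posture is forced.* If the commands do not change the force instantaneously, exact perching at nonzero velocity requires the uncertain force to be tangent to the path (Proposition 1). A quasi-steady wing in gusts must then be stalled (Corollary 1). A thin wing with uncertain normal force must be at $\pm90^\circ$ angle of attack and must have stopped rotating (Proposition 2).

- **C2.** *Exact perching has a sharp threshold.* For the thin wing we find a pitch authority below which no controller is exact (Proposition 3). Above it, if the normal force is sure to brake, a static feedback is exact from an open set of states near the perch (Proposition 4). This feedback completes any nominal maneuver that ends by holding the required posture, if the uncertainty is small. With a strong enough tail it can be preceded by a pitch-up from any attitude (Proposition 6).

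- **C3.** *The minimal velocity.* For loads quadratic in the velocity, the threshold becomes a formula for the minimal velocity of an exact landing (Proposition 5). The stall velocity does not appear in it.

Several tools are borrowed. Proposition 1 uses the evasion principle of [10], and our predicted error is a zero-effort miss as in [11]. Scaling by powers of the time to go is standard in prescribed-time control [12]. Invariant convex sets and aiming at their nearest point come from [13], [14], and backstepping from [15]. To our knowledge, the forced posture, the exact landing and the threshold are new.

Section II gives the model. Section III derives the necessary conditions, and Section IV designs the controller. Section V combines them, and Section VI concludes. The Appendix bounds the universal function.

**Notation.** The vector $x^\perp$ is $x\in\mathbb R^2$ rotated by $+90^\circ$. The standard basis of $\mathbb R^3$ is $b_1,b_2,b_3$. We write $|z|_Q^2=z^TQz$ and $\operatorname{sat}x=\max\{-1,\min\{1,x\}\}$. The positive constants $c_0$ and $C$ may change from line to line. The subscript $P$ marks values at the perch. Differential relations hold almost everywhere.

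## II. Ornithopter dynamics

The perch is the origin of a vertical plane. The vehicle has position $p$, velocity $v=V(\cos\gamma,\sin\gamma)$, pitch $\theta$ and pitch rate $q$. Its still-air angle of attack is $\alpha=\theta-\gamma$. Gravity is $\mathbf g=(0,-g)$.

**General vehicle.** Let $\zeta$ collect all states other than $p$ and $v$, and let $X=(p,v,\zeta)$. We consider

$$\dot p=v,\qquad \dot v=F(X,d),\qquad \dot\zeta=H(X,u,d).\tag{1}$$

The input $u$ and the disturbance $d$ are measurable, with values in compact sets. The maps $F$ and $H$ are continuous, and locally Lipschitz in $X$ uniformly in $(u,d)$. The only structural assumption is that $u$ does not enter $F$. The ornithopter of [1] has this form once the wingbeat phase, flapping frequency and tail deflection are included in $\zeta$, the last two with bounded rates.

**Thin wing.** Let $\mathbf c=(\cos\theta,\sin\theta)$ point along the chord and $\mathbf e=(\sin\theta,-\cos\theta)$ out of the belly. Then $\dot{\mathbf e}=q\mathbf c$ and $\dot{\mathbf c}=-q\mathbf e$. Our main model is the following case of (1):

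$$\Sigma_p:\quad \dot p=v,\tag{2}$$

$$\Sigma_v:\quad \dot v=\mathbf g+(T+\eta d_3)\,\mathbf c-(N+\Delta d_1)\,\mathbf e,\tag{3}$$

$$\Sigma_\theta:\quad \dot\theta=q,\qquad \dot q=(U+M)u+Md_2.\tag{4}$$

Here $u,d_1,d_2,d_3\in[-1,1]$, and:

- $N$ and $\Delta\ge0$ are the center and half-width of the interval that contains the normal force per unit mass;
- $M\ge0$ bounds the uncommanded pitch acceleration, including that due to the wing;
- $U>0$ is the pitch acceleration left to the tail after it overcomes $M$;
- $T$ is a constant chordwise thrust per unit mass, zero for a glider;
- $\eta\in[0,1]$ is a constant bound, in fixed units, on the unknown chordwise force per unit mass.

The functions $N,\Delta,M,U$ of $(v,\theta)$ are locally Lipschitz and $2\pi$-periodic in $\theta$. They are otherwise arbitrary.

*Remark 1.* The case $\eta=0$ says that the unknown force is a pressure force, normal to the wing. For example, in a gust $w$ the flat-plate law used in [8] gives a normal force proportional to $|v-w|\,(v-w)\cdot\mathbf e$. This fills an interval as $w$ ranges over a disc. Fluctuations of the normal force due to flapping or vortex shedding widen the interval, whatever their frequency. As in the design model of [1], the tail enters only through its moment. In the positive results its force can be counted in $d_1$ and $d_3$, since these results hold for all disturbance signals.

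**Perching error.** Fix an initial state with $p\cdot v<0$. A *controller* is any causal map from disturbances to inputs: disturbances that agree up to time $t$ produce inputs that agree up to time $t$. It may be adaptive, and it may know the present disturbance.

Each disturbance produces a *flight*. *Contact* is the first time at which $p\cdot v=0$, that is, the first closest approach. The state at that time is a *contact state*. The *error* $E$ of the controller is the supremum over all flights of $|p|$ at contact, with $E=\infty$ if some flight has no contact. The controller is *exact* if $E=0$. In the proofs, flights are continued past contact as if the perch were absent.

## III. Exact perching maneuver

**Maneuver kinematics.** We compare flights that separate shortly before contact. Fix a compact set $\mathcal C$ of states with $V>0$, and a time $t_0>0$. Take a controller and a reference flight whose contact occurs no earlier than $t_0$, at a state $X_P\in\mathcal C$. Shift time so that this contact is at $t=0$, and put $\mathbf n=v_P^\perp/V_P$.

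A flight *branches at* $-h$ if its disturbance agrees with the reference disturbance up to time $-h$. In Lemma 1 and Propositions 1 and 2, the constants depend only on $\mathcal C$, $t_0$ and the model, and not on $\eta$.

**Lemma 1.** *There is $h_0\in(0,t_0)$ such that, if $0<h\le h_0$ and $E\le h^2$, every flight of (1) that branches at $-h$ satisfies $|X(t)-X_P|\le Ch$ on $[-h,h]$ and*

$$|\mathbf n\cdot p(0)|\le E+Ch^2|\mathbf n\cdot v(0)|+Ch^4.\tag{5}$$

*Proof.* The first claim holds because (1) is bounded near $\mathcal C$. Since $|p_P|\le h^2$, it follows that $|p|\le Ch$ on $[-h,h]$. On that interval, for small $h_0$,

$$\tfrac{d}{dt}(p\cdot v)=V^2+p\cdot\dot v\ge V_P^2/2.\tag{6}$$

The flight agrees with the reference at $-h$, and accelerations are bounded, so $|p(0)|\le Ch^2$. Moreover $p\cdot v<0$ up to time $-h$. By (6), contact therefore occurs at a time $t'$ with $|t'|\le Ch^2$. Now use $|p(t')|\le E$ and $p(0)=p(t')-t'v(0)+O(h^4)$. ∎

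**Perching feasibility.** The uncertainty across the path is

$$\omega(X):=\max_{d,d'}\ \frac{v^\perp}{V}\cdot\big(F(X,d)-F(X,d')\big).$$

**Proposition 1.** *For the vehicle (1), every controller and reference flight as above satisfy $E\ge c_0\,\omega(X_P)^3$. In particular, an exact controller has $\omega=0$ at each of its contact states with $V_P>0$.*

*Proof.* Let $\omega=\omega(X_P)>0$, attained by $d^+$ and $d^-$. Put $h=\varepsilon\omega$ with $\varepsilon$ small. Since $\omega$ is bounded on $\mathcal C$, we have $h\le h_0$, and the claim is immediate if $E>h^2$.

Otherwise, branch at $-h$ with the constant disturbances $d^\pm$. Then $\mathbf n\cdot(\dot v^+-\dot v^-)\ge\omega-Ch$, and two integrations give

$$\mathbf n\cdot(p^+-p^-)(0)\ge\omega h^2/2-Ch^3.$$

Also $|\mathbf n\cdot v^\pm(0)|\le Ch$. By (5), $2E\ge(\varepsilon^2/2-C\varepsilon^3)\,\omega^3$, which proves the claim for small $\varepsilon$. ∎

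This condition restricts the aerodynamics itself. Let the disturbance be a gust $w$ with $|w|\le\bar w$, and suppose that the force is quasi-steady:

$$F=\mathbf g+F_0(\zeta)+|v-w|^2\big(C_L(\alpha_w,\zeta)\,\mathbf t^\perp-C_D(\alpha_w,\zeta)\,\mathbf t\big).\tag{7}$$

Here $\mathbf t$ is the direction of $v-w$, and $\alpha_w$ is the angle from $\mathbf t$ to the chord. Constant factors are absorbed in the coefficients, and $C_D>0$.

**Corollary 1.** *Assume (7), with any $\bar w>0$. At each contact state with $V_P>0$ of an exact controller,*

$$C_L(\alpha,\zeta_P)=C_D(\alpha,\zeta_P)\tan(\alpha_P-\alpha)\quad\text{for all $\alpha$ near $\alpha_P$}.\tag{8}$$

*Hence $C_L=0$ and $\partial_\alpha C_L=-C_D<0$ at contact. The lift slope is negative, so the wing is stalled.*

*Proof.* By Proposition 1, the quantity

$$|v_P-w|^2\big(C_L\cos(\alpha_P-\alpha_w)-C_D\sin(\alpha_P-\alpha_w)\big)$$

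does not depend on $w$. For each $\alpha_w$ near $\alpha_P$, the first factor ranges over a nontrivial interval. The second factor must therefore vanish. ∎

*Remark 2.* Equation (8) says that the force keeps a fixed direction in the body as the wind turns. Thus the normal-force structure of (3) is one that exact perching in gusts requires. The relation $\partial_\alpha C_L+C_D=0$ is also the neutral case of Den Hartog's galloping criterion [16].

From now on we work with (2)–(4). The attitude responds to the input through two integrations, which gives a stronger bound.

**Proposition 2.** *For the thin wing, suppose that $\Delta>0$ on $\mathcal C$. Every controller and reference flight as above satisfy*

$$E\ge c_0\big(\cos^2\alpha_P+q_P^4+\eta^2\big).\tag{9}$$

*Proof.* Assume that $s:=|\cos\alpha_P|+q_P^2+\eta>0$, and put $h^2=\varepsilon s$ with $\varepsilon$ small. Since $s$ is bounded, we have $h\le h_0$, and we may assume $E\le h^2$. Define

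$$\bar\alpha(t)=\alpha_P+q_Pt,\qquad \sigma=|\cos\alpha_P|+h|q_P|+\eta.$$

Since $h\ge\sqrt\varepsilon\,|q_P|$, we have $\sigma\ge\sqrt\varepsilon\,s$.

Because $\dot q$ is bounded, every flight that branches at $-h$ has $\theta(t)=\theta_P+q_Pt+O(h^2)$ on $[-h,0]$. Therefore

$$\mathbf n\cdot\dot v=\mathbf n\cdot\mathbf g+(T+\eta d_3)\sin\bar\alpha+(N+\Delta d_1)\cos\bar\alpha+O(h^2).\tag{10}$$

We have $|\cos\bar\alpha|\le\sigma$, and the reference flight has $\mathbf n\cdot v(0)=0$. Subtracting (10) for the reference and integrating gives, for every branch,

$$|\mathbf n\cdot v(0)|\le Ch(\sigma+h^2).\tag{11}$$

Choose two branches with $d_1=\pm\operatorname{sign}\cos\bar\alpha$ and $d_3=\pm\operatorname{sign}\sin\bar\alpha$. On both, $N$ and $\Delta$ are within $O(h)$ of $N_P$ and $\Delta_P$. For small $h$, (10) gives

$$\mathbf n\cdot(\dot v^+-\dot v^-)\ge\Delta_P|\cos\bar\alpha|+2\eta|\sin\bar\alpha|-Ch^2\ge c_0(|\cos\bar\alpha|+\eta)-Ch^2.$$

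The last step uses $\eta\le\eta|\sin\bar\alpha|+|\cos\bar\alpha|$.

Next, $\cos\bar\alpha=\cos\alpha_P-tq_P\sin\alpha_P+O(h^2)$. By equivalence of norms on affine functions,

$$\int_{-h}^0|t|\,|a+bt|\,dt\ge c_0h^2(|a|+h|b|).$$

Also $h|q_P|\le h|q_P\sin\alpha_P|+|\cos\alpha_P|$ once $h|q_P|\le1$. Integrating twice, we obtain

$$\mathbf n\cdot(p^+-p^-)(0)\ge c_0h^2\sigma-Ch^4.$$

Combine this with (5) and (11), and absorb the term $Ch^3\sigma$. The result is

$$2E\ge c_0h^2\sigma-Ch^4\ge(c_0\varepsilon^{3/2}-C\varepsilon^2)\,s^2,$$

which proves (9) for small $\varepsilon$. ∎

Thus an exact controller that has a contact state with $V_P>0$ and $\Delta_P>0$ requires $\eta=0$, and that state satisfies:

- **F1. Deep stall:** $\alpha_P=\pm\pi/2$.
- **F2. Completed rotation:** $q_P=0$.

We call a state *broadside* if $p=0$, $V>0$, $\alpha=\pi/2$ and $q=0$. The back-first case $\alpha=-\pi/2$ reduces to this one on replacing $\theta$ by $\theta+\pi$ and reversing the signs of $N$ and $T$.

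**Terminal dynamics.** Conditions F1 and F2 are not yet sufficient. The disturbance changes the arrival time, and gravity bends the path. The direction of arrival therefore keeps changing, and the wing has to follow it. We now quantify this effect.

Fix a broadside state $X_P$ with $N_P>0$, and define

$$\rho:=\frac{\Delta_P}{N_P},\qquad \kappa:=\frac{(T-g\cos\gamma_P)\,\Delta_P}{V_P^2}.\tag{12}$$

We predict the motion using the constant acceleration $\mathbf a=\mathbf g+T\mathbf c-N_P\mathbf e$, evaluated at the present attitude:

$$\hat p=p+\tau v+\tfrac12\tau^2\mathbf a,\qquad \hat v=v+\tau\mathbf a.$$

The *time to go* $\tau(X)$ is the root near zero of $\mathbf e\cdot\hat p=0$. It is smooth near $X_P$, because $\mathbf e\cdot\hat v=V_P>0$ at $X_P$. Write

$$\hat p=Y\mathbf c,\qquad \hat v=\hat V\mathbf e+Z\mathbf c.$$

Thus $Y$ is the predicted miss and $Z$ is the predicted chordwise velocity. The functions $(\tau,Y,Z,q,\hat V,\theta)$ are coordinates near $X_P$, since they determine $v$ and $p$ explicitly.

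Put $\nu=1+\dot\tau$. Differentiation gives

$$\dot{\hat p}=\nu\hat v+\tau(\dot v-\mathbf a)+\tfrac12\tau^2\dot{\mathbf a},\qquad \dot{\hat v}=\nu\mathbf a+(\dot v-\mathbf a)+\tau\dot{\mathbf a},$$

where $\dot{\mathbf a}=-q(T\mathbf e+N_P\mathbf c)$. Taking components, we obtain the exact equations

$$\hat V\nu=\tau\,(N-N_P+\Delta d_1)+q\big(\tfrac12T\tau^2-Y\big),\tag{13}$$

$$\dot Z=\nu\,(T-g\sin\theta)-(\hat V+N_P\tau)\,q+\eta d_3,\tag{14}$$

$$\dot Y=\nu Z-\tfrac12N_P\tau^2q+\tau\eta d_3.\tag{15}$$

By (13), $\nu\to0$ as $X\to X_P$, uniformly in the disturbance. For $\tau>0$ define

$$y:=\Big(-\frac{2Y}{N_P\tau^4},\ \frac{Z}{V_P\tau^2},\ \frac q\tau\Big)^T.$$

Its components satisfy

$$\begin{aligned}
\tau\dot y_1&=4(1-\nu)y_1-\frac{2V_P}{N_P}\frac{\nu}{\tau}\,y_2+y_3-\frac{2\eta d_3}{N_P\tau^2},\\
\tau\dot y_2&=2(1-\nu)y_2-\frac{\hat V+N_P\tau}{V_P}\,y_3+\frac{T-g\sin\theta}{V_P}\frac\nu\tau+\frac{\eta d_3}{V_P\tau},\\
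\tau\dot y_3&=(1-\nu)y_3+\dot q.
\end{aligned}$$

For $|y|\le R$, equation (13) gives $\nu/\tau=\Delta_Pd_1/V_P+O(|X-X_P|)$. Also $\sin\theta_P=\cos\gamma_P$. Hence, near $X_P$ and for $|y|\le R$,

$$\tau\dot y=A_{\rho d_1}y+\kappa d_1b_2+\dot q\,b_3+\varpi,\qquad |\varpi|\le C_R\Big(|X-X_P|+\frac{\eta}{\tau^2}\Big),\tag{16}$$

where

$$A_\delta:=\begin{pmatrix}4&-2\delta&1\\0&2&-1\\0&0&1\end{pmatrix}.$$

**Tail authority.** We will see that exact perching amounts to keeping $y$ bounded. Call a nonempty compact convex set $\mathcal S\subset\mathbb R^3$ a *$(\rho,\kappa,\lambda)$-funnel* if

$$\ell\cdot A_{\rho d}\,y+\kappa d\,\ell_2\le\lambda|\ell_3|\tag{17}$$

for all $\ell\in\mathbb R^3$, all $d\in[-1,1]$, and all $y$ that maximize $\ell\cdot y$ over $\mathcal S$. In words, a pitch acceleration of size $\lambda$ can stop any outward motion on the boundary.

For every real $s$, the set $s\mathcal S$ is then a $(\rho,s\kappa,|s|\lambda)$-funnel. This follows by applying (17) to $s\ell$. It is therefore enough to define

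$$\Lambda(\rho):=\inf\{\lambda\ge0:\ \text{a $(\rho,1,\lambda)$-funnel exists}\}.\tag{18}$$

This function is the same for every vehicle. The Appendix proves that

$$3\le\Lambda(\rho)<\infty\ \ (0\le\rho<1),\qquad \Lambda(\rho)<23\ \ (\rho\text{ small}),\qquad \Lambda(\rho)=\infty\ \ (\rho\ge1).\tag{19}$$

The last feasibility condition is:

- **F3. Tail authority:** $U_P\ge\Lambda(\rho)\,|\kappa|$, with the convention $\infty\cdot0=0$.

**Proposition 3.** *Let $\eta=0$, and let $X_P$ be a broadside state with $N_P>0$ and $\Delta_P>0$. If $X_P$ is a contact state of an exact controller, then F3 holds.*

*Proof.* Assume $\kappa\ne0$. Let $\mathcal X$ be the set of states that the flights of this controller visit strictly before contact.

We first show that $\tau>0$ and $|y|\le R$ at all states of $\mathcal X$ close enough to $X_P$, for some constant $R$. Inequality (6) holds near $X_P$. A flight through such a state $X$ therefore reaches contact within a time $O(|X-X_P|)$, and stays near $X_P$ until then. At that contact $p=0$, and F1 and F2 hold by Proposition 2. Hence $\tau=Y=Z=q=0$ there.

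At a time $s$ before that contact, $\tau$ and $q$ are $O(s)$. Equation (13) gives $\nu=O(s)$, and so $\tau=s+O(s^2)$. Then (14) gives $Z=O(s^2)$, and (15) gives $Y=O(s^4)$. The constants are uniform, which proves the bound on $y$.

Let $\mathcal K$ be the set of all limits of $y(X_j)$ with $X_j\in\mathcal X$ and $X_j\to X_P$. It is compact, and it is nonempty because some flight ends at $X_P$. We claim that its convex hull $\mathcal S$ is a $(\rho,\kappa,U_P)$-funnel. Scaling by $1/\kappa$ then gives F3.

Suppose that (17) fails for some $\ell$, $d$ and maximizer $y$. This $y$ is a convex combination of maximizers in $\mathcal K$, and (17) is affine in $y$. So (17) fails at some maximizer $\bar y\in\mathcal K$.

Take $X_j\in\mathcal X$ with $X_j\to X_P$ and $y(X_j)\to\bar y$. Take flights that visit $X_j$ at times $t_j$ before contact, and put $\tau_j=\tau(X_j)$. After $t_j$, change the disturbance to $d_1=d$ and $d_2=\operatorname{sign}\ell_3$. By causality, the new flight still passes through $X_j$. Whatever the controller does afterwards, (4) gives $\ell_3\dot q\ge-U|\ell_3|$.

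Fix a small $\varepsilon>0$, and consider the intervals $[t_j,t_j+\varepsilon\tau_j]$. On them $X\to X_P$ and $\dot\tau\to-1$ uniformly, so $\tau_j/2\le\tau\le\tau_j$ for large $j$. In particular $p\neq0$. Since the controller is exact, there is no contact on these intervals, and all their states belong to $\mathcal X$.

By (16), $y$ stays within $C\varepsilon+o(1)$ of $\bar y$. The failure of (17) then gives $\tau\,\ell\cdot\dot y\ge c_0$, for small $\varepsilon$ and large $j$. Thus $\ell\cdot y$ increases by at least $c_0\varepsilon$ over each interval. A limit point of the final values belongs to $\mathcal K$ and has $\ell\cdot y\ge\ell\cdot\bar y+c_0\varepsilon$. This contradicts the maximality of $\bar y$. ∎

## IV. Nonlinear control

We now show that the strict form of F3 is sufficient. Fix a broadside state with

$$0\le\Delta_P<N_P,\qquad U_P>\Lambda(\rho)\,|\kappa|.\tag{20}$$

By (18) and scaling, there are numbers $0\le\lambda<\lambda'<U_P$ and a $(\rho,\kappa,\lambda)$-funnel $\mathcal S$. We enlarge it slightly, to leave a margin for the remainder in (16).

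**Step 1.** We first stabilize $z'=A_\delta z$ through its third component, uniformly in $|\delta|\le\rho$. Define

$$\chi_1=z_1+z_2,\qquad \chi_2=z_2-k_1\chi_1,\qquad \chi_3=z_3-k_2\chi_2.$$

The system $z'=A_\delta z-k_3\chi_3b_3$ becomes

$$\begin{aligned}
\chi_1'&=\big(4-2(1+\delta)k_1\big)\chi_1-2(1+\delta)\chi_2,\\
\chi_2'&=-k_2\chi_2-\chi_3+L_2(\chi_1,\chi_2),\\
\chi_3'&=-k_3\chi_3+L_3(\chi_1,\chi_2,\chi_3).
\end{aligned}$$

Here $L_2$ and $L_3$ are linear. The coefficients of $L_2$ are bounded in terms of $k_1$, and those of $L_3$ in terms of $k_1$ and $k_2$.

Take $k_1=4/(1-\rho)$, so that the coefficient of $\chi_1$ in the first equation is at most $-4$. By Young's inequality, a large $k_2$ gives

$$\chi_1\chi_1'+\chi_2\chi_2'\le-2(\chi_1^2+\chi_2^2)-\chi_2\chi_3.$$

A large $k_3$ then gives $\chi\cdot\chi'\le-|\chi|^2$. Define $Q>0$ and $k\in\mathbb R^3$ by $|z|_Q=|\chi|$ and $k\cdot z=k_3\chi_3$. We have shown that

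$$z^TQA_\delta z\le-|z|_Q^2+(Qz)_3\,(k\cdot z),\qquad|\delta|\le\rho.\tag{21}$$

**Step 2.** Let $\Pi(y)$ be the point of $\mathcal S$ nearest to $y$ in the norm $|\cdot|_Q$, and put

$$z=y-\Pi(y),\qquad \ell=Qz,\qquad W=\tfrac12|z|_Q^2.$$

We use three standard facts about projection onto a convex set. The map $\Pi$ is Lipschitz. The function $W$ is convex and $C^1$, with gradient $\ell$. The point $\Pi(y)$ maximizes the linear form $\ell$ over $\mathcal S$.

Choose $r>0$ so that $|k\cdot z|\le\lambda'-\lambda$ whenever $|z|_Q\le r$. Adding (21) to (17), applied at $\Pi(y)$, gives

$$\ell\cdot A_{\rho d}\,y+\kappa d\,\ell_2\le\lambda'|\ell_3|-|z|_Q^2,\qquad |z|_Q\le r,\quad |d|\le1.\tag{22}$$

**Step 3.** The feedback is

$$u=-\operatorname{sat}(\ell_3/\varepsilon)\tag{23}$$

until $\tau$ reaches zero, and $u=0$ afterwards. It satisfies $\ell_3u\le0$ and $\ell_3u\le\varepsilon-|\ell_3|$. Wherever $U\ge\lambda'$, it follows that

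$$\ell_3\dot q\le(\lambda'+M)\ell_3u+M|\ell_3|\le-\lambda'|\ell_3|+(\lambda'+M)\varepsilon.$$

Together with (16) and (22), this gives, near $X_P$ and for $|z|_Q\le r$,

$$\tau\dot W\le-|z|_Q^2+C_1\Big(\varepsilon+|X-X_P|+\frac\eta{\tau^2}\Big).\tag{24}$$

The constant $C_1$ does not depend on $\varepsilon$ or $\eta$. We fix $\varepsilon=r^2/(8C_1)$.

**Proposition 4.** *Let $X_P$ be a broadside state satisfying (20), and let $\mathcal N$ be a neighborhood of it. There is a nonempty open set $\mathcal F$ of states with the following property. For every $\eta\in[0,1]$ and every initial state in $\mathcal F$, the feedback (23) has all its contact states in $\mathcal N$, and*

$$E\le C\eta^2.\tag{25}$$

*The feedback, $\mathcal F$ and $C$ do not depend on $\eta$. In particular, the feedback is exact when $\eta=0$.*

*Proof.* Choose a ball $\mathcal B\subset\mathcal N$ about $X_P$, of radius at most $\varepsilon$, on which $U\ge\lambda'$, $|\nu|\le1/2$ and (6) hold, and on which (24) applies. For small $\beta>0$ put

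$$\mathcal F:=\{X:\ |X-X_P|<\beta,\ \ \tau>0,\ \ |z|_Q<r\}.$$

This set is open. It is nonempty because $(\tau,y,\hat V,\theta)$ are coordinates where $\tau>0$.

The feedback is bounded, and it is locally Lipschitz where $\tau>0$. Each disturbance therefore gives a unique flight, which extends continuously to $\tau=0$. Since $\dot\tau\le-1/2$, this instant comes within a time $O(\beta)$. By (6), any contact also comes within a time $O(\beta)$. For small $\beta$, the flight stays in $\mathcal B$ until both have occurred.

Let $\tau_\eta=\sqrt{\eta/\varepsilon}$. As long as $\tau>\tau_\eta$, inequality (24) gives $\tau\dot W\le-|z|_Q^2+3r^2/8$. This is negative for $r^2/2\le|z|_Q^2\le r^2$. Hence $|z|_Q<r$ persists, and $y$ stays in a fixed bounded set.

If $\eta=0$, then $Y=O(\tau^4)$ until $\tau=0$. At that instant $p=Y\mathbf c=0$. By (6), $p\cdot v<0$ at all earlier times, so this instant is the contact. The argument also shows that $p\cdot v<0$ on $\mathcal F$.

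If $\eta>0$, consider the first time at which $\tau\le\tau_\eta$, which may be the initial time. At that time

$$q=O(\tau_\eta),\qquad Z=O(\tau_\eta^2),\qquad Y=O(\tau_\eta^4).$$

At most $2\tau_\eta$ remains until $\tau=0$. During this time $q=O(\tau_\eta)$, since $\dot q$ is bounded. Equations (13), (14) and (15) then give, in turn, $\nu=O(\tau_\eta)$, $Z=O(\tau_\eta^2)$ and $Y=O(\tau_\eta^4)$. Thus $|p|=|Y|=O(\eta^2)$ when $\tau=0$.

Finally, (6) says that $|p|^2$ is strictly convex in time while the flight is in $\mathcal B$. Its minimum is attained at contact, which proves (25). ∎

*Remark 3.* The feedback contains no lift, drag or moment curve, and it does not use the wingbeat phase. Its parameters are chosen from bounds on the loads near $X_P$. The relative uncertainty $\rho$ may be any number below one. If $\Delta_P>0$, Proposition 2 shows that no controller with contact near $X_P$ improves the order $\eta^2$, from a fixed initial state.

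## V. Results

Propositions 2–4 characterize exact perching for the thin wing, except in the case of equality in F3. We collect them in the main result.

**Proposition 5.** *Consider (2)–(4) with $\eta=0$. Let $X_P$ be a state with $p=0$, $V_P>0$, $0<\alpha_P<\pi$ and $0<\Delta_P<N_P$.*

*(a) If $X_P$ is a contact state of an exact controller, from any initial state, then*

$$\alpha_P=\frac\pi2,\qquad q_P=0,\qquad U_P\,V_P^2\ \ge\ \Lambda\!\Big(\frac{\Delta_P}{N_P}\Big)\,\Delta_P\,|g\cos\gamma_P-T|.\tag{26}$$

*(b) If (26) holds with strict inequality, the feedback (23) is exact from a nonempty open set of states, with all contact states in any prescribed neighborhood of $X_P$.*

*(c) Suppose that $N=k_NV^2$, $\Delta=\rho N$ and $U=k_UV^2$ at $\alpha=\pi/2$, with constants $k_N,k_U>0$ and $0<\rho<1$. Then the inequality in (26) is $V_P\ge V_P^{min}$, where*

$$V_P^{min}=\sqrt{\rho\,\Lambda(\rho)\,\frac{k_N}{k_U}\,|g\cos\gamma_P-T|}.\tag{27}$$

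*Smaller positive velocities are excluded by (a), and every larger velocity is achieved to any tolerance by (b).*

*Proof.* Part (a) follows from Propositions 2 and 3, and part (b) from Proposition 4. Part (c) follows by substitution. ∎

**Minimal velocity.** Let $m$ be the mass, $I_y$ the pitch inertia, $x_t$ the tail arm, and $S$ and $S_t$ the wing and tail areas. Let $C_N$ be the normal-force coefficient of the wing, and let $C_t$ be the tail force coefficient left after overcoming $M$. Then

$$\frac{k_N}{k_U}=\frac{I_y}{m\,x_t}\,\frac{S\,C_N}{S_t\,C_t}.$$

The air density cancels. The limit (27) is thus set by the uncertainty, the geometry and the mass distribution. For a glider it is proportional to $\sqrt{|\cos\gamma_P|}$, so a slow exact landing must be steep. A thrust $T=g\cos\gamma_P$ straightens the end of the path and removes the limit.

The E-Flap data in [1] give $k_N/k_U\approx0.80\,C_N/C_t$ meters. As an illustration, assume $C_N/C_t=2$, $\rho=0.3$ and $T=0$; these three values are not measured. Then $\Lambda\ge3$ already gives $V_P^{min}>3.7$ m/s at $\gamma_P=10^\circ$, and $V_P^{min}>2.6$ m/s at $\gamma_P=60^\circ$. The obstruction can therefore occur at practical landing velocities.

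**Complete maneuvers.** The set $\mathcal F$ lies near the perch. We give two ways to reach it, both of which may pass through stall.

**Proposition 6.** *Let $\eta=0$.*

*(a) Consider a flight $X^*$ of the model with $\Delta=M=0$, under any admissible input $u^*$. Suppose that its contact state is broadside with $N_P>0$, and that $q=0$ on an interval ending at contact. Restore the uncertainties as $s\Delta$ and $sM$. For all small $s>0$, one controller is exact from a whole neighborhood of $X^*(0)$. It applies $u^*$ until a fixed time, and then a law with three constant gains:*

$$u=-\operatorname{sat}\Big(K_1\frac{Y}{\tau^4}+K_2\frac{Z}{\tau^2}+K_3\frac q\tau\Big).\tag{28}$$

*(b) Fix $N,\Delta,M,T$, a broadside state with $\Delta_P<N_P$, and $\bar q>0$. There are $U_0$ and a nonempty open set $\mathcal O$ of positions and velocities with the following property. If $U\ge U_0$ everywhere, an exact controller exists from every state with $(p,v)\in\mathcal O$, $|q|\le\bar q$ and arbitrary pitch.*

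*Proof.* (a) Apply Section IV to the model with $s=0$, taking $\rho=\kappa=\lambda=0$ and $\mathcal S=\{0\}$. Then $\ell=Qy$, so (23) has the form (28). Restoring the uncertainty changes $\nu/\tau$ and $\dot q$ by $O(s)$. It adds $O(s)$ to the right side of (24), so the proof of Proposition 4 applies with the same $\mathcal F$ for all small $s$.

On the final interval of $X^*$ we have $q=0$ and $N-N_P=O(\tau)$. Integrating (13)–(15) backward from contact gives $\nu=O(\tau^2)$, $Z=O(\tau^3)$ and $Y=O(\tau^6)$. Thus $y\to0$, and $X^*(t_1)\in\mathcal F$ at some time $t_1$ before contact.

By Grönwall's inequality, all flights under $u^*$ stay close to $X^*$ on $[0,t_1]$ when $s$ and the initial error are small. They keep $p\cdot v<0$, and they lie in $\mathcal F$ at time $t_1$.

(b) Construct $\mathcal F$ for a constant authority $U_1>\Lambda(\rho)|\kappa|$. A tail with $U\ge U_1$ reproduces this model if its input is multiplied by $(U_1+M)/(U+M)$. It is therefore enough to reach $\mathcal F$.

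Choose a ball in $\mathcal F$ with center $X^\circ$ and radius $2\beta'$. Near $(p^\circ,v^\circ)$, the rates $\dot p$ and $\dot v$ are bounded independently of $\theta$, $q$ and $U$. So there are $t_1>0$ and a neighborhood $\mathcal O$ of $(p^\circ,v^\circ)$ from which $(p,v)$ stays within $\beta'$ of $(p^\circ,v^\circ)$ on $[0,t_1]$. In particular, $p\cdot v<0$ on that interval.

Take $|\theta(0)-\theta^\circ|\le\pi$, and let $\theta_R$ be the cubic that joins $(\theta(0),q(0))$ to $(\theta^\circ,q^\circ)$ in time $t_1$. Choose $U_0\ge U_1$ strictly above the supremum of $|\ddot\theta_R|$ over all these cubics.

The law $u=-\operatorname{sat}((q-\dot\theta_R)/\varepsilon')$ makes $|q-\dot\theta_R|$ decrease whenever it exceeds $\varepsilon'$. Hence $|q-\dot\theta_R|\le\varepsilon'$ and $|\theta-\theta_R|\le\varepsilon't_1$. For small $\varepsilon'$, the state at time $t_1$ lies in the chosen ball. ∎

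These results agree with the observed sequence of approach, pitch-up and deep stall [2], although they do not establish what birds optimize. They are also compatible with [3]: an exact landing must end in stall, but the stalled segment may be short.

## VI. Conclusions and future work

Deep stall has a role in perching beyond braking. When the wing is perpendicular to the path, an error in the normal force changes, to first order, the arrival time and not the point of arrival. The remaining miss is of fourth order in the time to go, which is also the order of the tail's effect. This balance produces the threshold (26) and the minimal velocity (27). At any other attitude with uncertain normal force, no controller can guarantee a hit.

We have not found $\Lambda$ in closed form, and equality in F3 is undecided. The constants that fix the size of $\mathcal F$ have not been optimized, and the feedback has not been tested in simulation or in flight. Servo lag and measurement noise lie outside the positive results. Quantifying their effect and extending the threshold to three-dimensional flight are the natural next steps.

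## Appendix: Bounds on the threshold function

We prove (19). Throughout, $\kappa=1$.

**Lower bound.** Let $\mathcal S$ be a $(\rho,1,\lambda)$-funnel, and put $\phi(y)=y_3-y_2$. Let $y^+$ and $y^-$ maximize and minimize $y_2$ over $\mathcal S$. Condition (17) with $\ell=\pm b_2$ and $d=\pm1$ gives

$$y_3^+\ge2y_2^++1,\qquad y_3^-\le2y_2^--1.$$

Hence $\phi(y^+)-\phi(y^-)\ge2$. With $\ell=\pm(0,-1,1)^T$, condition (17) gives

$$2\max_{\mathcal S}\phi+1\le\lambda,\qquad -2\min_{\mathcal S}\phi+1\le\lambda.$$

Adding these inequalities yields $\lambda\ge3$.

**Finiteness for $\rho<1$.** Inequality (21) uses only $\rho<1$. Let $\mathcal S=\{|y|_Q\le R\}$ with $R=|b_2|_Q$. If $y$ maximizes a form $\ell\neq0$, then $|y|_Q=R$, and we may rescale $\ell$ to equal $Qy$. By (21),

$$\ell\cdot A_{\rho d}\,y+d\,\ell_2\le-R^2+|\ell_3|\,|k\cdot y|+R\,|b_2|_Q=|k\cdot y|\,|\ell_3|.$$

Thus $\Lambda(\rho)\le\max_{\mathcal S}|k\cdot y|<\infty$.

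**Small uncertainty.** We use an impulse response of finite length, in the spirit of [17]. Put

$$(x_1,x_2,x_3)=\Big(1,\frac23,\frac15\Big),\qquad (a_1,a_2,a_3)=\frac{(-973,\ 5022,\ -11875)}{784}.$$

Direct calculation gives

$$\sum a_ix_i=0,\qquad \sum a_ix_i^2=1,\qquad \sum a_ix_i^4=0,\qquad \lambda_0:=\sum|a_i|<22.8.$$

Let $\Phi$ solve $\Phi'=A_0\Phi$ from $\Phi(0^-)=b_2$, with jumps $a_ib_3$ at the times $s_i=-\ln x_i$. The rows $(0,0,1)$, $(0,-1,1)$ and $(3,0,1)$ are left eigenvectors of $A_0$, with eigenvalues $1$, $2$ and $4$. The three identities above therefore imply that $\Phi=0$ after $s_3$.

Define the compact convex set

$$\mathcal S=\Big\{\int_0^{s_3}\psi(s)\,\Phi(s)\,ds:\ \psi\text{ measurable},\ |\psi|\le1\Big\}.$$

At a maximizer $y$ of $\ell$, we have $\psi=\operatorname{sign}(\ell\cdot\Phi)$ almost everywhere on $\{\ell\cdot\Phi\ne0\}$. On the complement, $(\ell\cdot\Phi)'=0$ almost everywhere. Hence $\ell\cdot A_0y$ is the integral of the pointwise derivative of $|\ell\cdot\Phi|$.

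This function goes from $|\ell_2|$ to zero, and its jumps have total size at most $\lambda_0|\ell_3|$. Therefore

$$\ell\cdot A_0y\le-|\ell_2|+\lambda_0|\ell_3|,$$

and $\mathcal S$ is a $(0,1,\lambda_0)$-funnel.

Apply Step 2 of Section IV with $\lambda'=22.9$. The outer normals of the compact convex set $\{|z|_Q\le r\}$ are positive multiples of $Qz$. By (22), condition (17) holds on its boundary with margin $r^2$ for $\ell=Qz$. It therefore persists for small $\rho>0$, and $\Lambda(\rho)\le22.9$.

**No funnel for $\rho\ge1$.** Suppose that $\mathcal S$ is a funnel, and put $\xi=y_1+y_2$. For $\ell=\pm(1,1,0)^T$, condition (17) reads

$$\pm\big(4\xi-2(1+\rho d)\,y_2+d\big)\le0$$

at the maximizers of $\pm\xi$. Taking $d=-1/\rho$ shows that $\xi=1/(4\rho)$ on all of $\mathcal S$. Every point is then a maximizer for both signs, and $d=0$ shows that $y_2=2\xi$ is constant too. Now (17) with $\ell=\pm b_2$ gives $2y_2-y_3+d=0$ for all $|d|\le1$, which is impossible. ∎
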